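\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lbar}{\overline{\mathcal{L}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\title{On Uniform Ensemble Controllability of Linear Ensemble Systems with Transpose-Invariant Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Miao, Cheng, and Li on uniform ensemble controllability (UEC). The theorem concerns linear ensembles whose drift is in diagonalizable real Jordan form with finite-to-one eigenvalues, and whose reachable set is invariant under the transposed drift. It states that UEC holds exactly when, for each eigenvalue, the finitely many systems sharing that eigenvalue are jointly controllable. We interpolate the target on each such finite set and join the interpolants with a matrix-valued partition of unity, whose error is bounded by a trace. The only approximation theorem used in the proof is that of Weierstrass on an interval. The argument does not diagonalize the drift, so the theorem extends to every continuous drift under the same finiteness and invariance assumptions.
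\end{abstract}

\section{Introduction}

Ensemble control is concerned with steering a parameterized population of systems, such as nuclear spins, neurons, or robots, by one common input. A continuum of states must then be controlled through finitely many channels, and even for linear dynamics it is a delicate question whether controllability can be decided by finite-dimensional tests.

Several techniques have been applied to this question, including complex approximation \cite{HS,DS}, separating points \cite{LZT}, canonical forms \cite{ZL}, and feedback methods \cite{SW}. Li, Zhang, and Tie \cite{LZT} gave a finite-dimensional test for uniform ensemble controllability (UEC) of diagonalizable ensembles with real eigenvalues. Miao, Cheng, and Li \cite[Theorem~3.8]{MCL} admitted complex eigenvalues. They assume that the drift is in diagonalizable real Jordan form, that its eigenvalues are finite-to-one, and that the reachable set is invariant under the transposed drift. They then show that UEC is equivalent to controllability of each finite subsystem formed by the members sharing an eigenvalue.

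The proof in \cite{MCL}, which is the only one we know of, has two layers. The first diagonalizes the drift over $\mathbb{C}$, rewrites the reachable set as a module of scalar functions on an enlarged parameter space, passes to a real algebra, and determines the equivalence classes of that algebra. The second is the Stone--Weierstrass theorem for modules, quoted from \cite{Prolla}. Short proofs of this second layer are known. That of Ransford \cite{Ransford}, which builds on Brosowski and Deutsch \cite{BD}, uses a minimal closed set and polynomial approximations of a step function (see also \cite{Chen}). The method of de~Branges \cite{dB} uses extreme annihilating measures. Either one leaves the first layer in place, because the module theorem concerns multiplication by scalar functions.

We replace both layers by one direct construction, with weights that are positive semidefinite matrices. If such matrices add up to the $n\times n$ identity, then their norms add up to at most $n$, whether or not they commute. Hence the drift need not be put in any normal form, and the result holds for every continuous drift satisfying the finiteness and invariance assumptions. The ingredients are familiar. Patching local approximants by a partition of unity is the classical method for modules \cite{Nachbin,Prolla}. Summing positive elements to obtain an invertible one is standard in operator algebras; see \cite[Lemma~2.5]{Niemiec}, where it is used for an operator-valued Stone--Weierstrass theorem. Our normalization of the weights is that of the square-root measurement in quantum information \cite{HW}. The contribution here is to build such weights from the drift and to obtain the theorem directly from them.

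Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the proof, followed by three examples. For completeness, the appendix proves the standard equivalence between UEC and density of the reachable set.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the definitions, mostly in the notation of \cite{MCL}. We write $[1:m]=\{1,\dots,m\}$ and $\mathbb{N}=\{0,1,2,\dots\}$. Vectors carry the Euclidean norm, matrices the operator norm, and continuous functions the sup-norm $\|\cdot\|_\infty$. The transpose of a real matrix $M$ is $M^*$, and $M\succeq N$ means that $M-N$ is symmetric positive semidefinite. Operations on matrix-valued functions are pointwise.

Let $K\subset\R$ be nonempty and compact. We consider the ensemble
\begin{equation}\label{eq:sys}
  \frac{\mathrm{d}}{\mathrm{d}t}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)u(t),\qquad \beta\in K,
\end{equation}
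where $A\in C(K,\R^{n\times n})$, and $B\in C(K,\R^{n\times m})$ has columns $b_1,\dots,b_m$.

\begin{definition}[Uniform Ensemble Controllability]
The ensemble \eqref{eq:sys} is \emph{uniformly ensemble controllable} if, for all $X_0,X_F\in C(K,\R^n)$ and $\epsilon>0$, there are $T>0$ and a piecewise constant $u:[0,T]\to\R^m$ such that the solution starting at $X_0$ satisfies $\|X(T,\cdot)-X_F\|_\infty<\epsilon$.
\end{definition}

As in \cite{MCL}, we call
\[
  \cL=\operatorname{span}_{\R}\{A^kb_j: j\in[1:m],\ k\in\mathbb{N}\}
\]
the reachable set, and we write $\Lbar$ for its uniform closure. The following fact is due to Triggiani \cite{Triggiani} and is also the starting point of \cite{MCL}. A proof is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:dense}
The ensemble \eqref{eq:sys} is uniformly ensemble controllable if and only if $\Lbar=C(K,\R^n)$.
\end{lemma}

Let $\cK\subset\mathbb{C}$ be the set of all eigenvalues of the matrices $A(\beta)$, $\beta\in K$. For $\eta\in\cK$, put
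\[
  \gamma^{-1}(\eta)=\{\beta\in K:\eta\text{ is an eigenvalue of }A(\beta)\}.
\]
We keep the standing assumption of \cite{MCL} that the eigenvalues are \emph{finite-to-one}, that is, each $\gamma^{-1}(\eta)$ is a finite set $\{\beta_1,\dots,\beta_{\kappa(\eta)}\}$. The members of the ensemble indexed by this set form the subsystem
\begin{equation}\label{eq:sub}
  \frac{\mathrm{d}}{\mathrm{d}t}Y(t)=
  \begin{bmatrix}A(\beta_1)&&\\&\ddots&\\&&A(\beta_{\kappa(\eta)})\end{bmatrix}Y(t)+
  \begin{bmatrix}B(\beta_1)\\ \vdots\\ B(\beta_{\kappa(\eta)})\end{bmatrix}u(t).
\end{equation}
Let $\mathcal{V}_\eta:C(K,\R^n)\to\R^{n\kappa(\eta)}$ stack the values of a function at $\beta_1,\dots,\beta_{\kappa(\eta)}$. The vectors $\mathcal{V}_\eta(A^kb_j)$ span the controllable subspace of \eqref{eq:sub}, so Kalman's rank condition \cite[Chapter~3]{Sontag} reads
\begin{equation}\label{eq:kalman}
  \text{\eqref{eq:sub} is controllable}\quad\Longleftrightarrow\quad \mathcal{V}_\eta(\cL)=\R^{n\kappa(\eta)}.
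\end{equation}

\section{UEC of Linear Ensembles through Matrix-Valued Partitions of Unity}\label{sec:main}

In this section, we prove the controllability criterion. By \eqref{eq:kalman}, controllability of a subsystem lets us match a target exactly on $\gamma^{-1}(\eta)$. We will combine these interpolants using weights that preserve $\Lbar$.

\begin{definition}[Multiplier]
A function $M\in C(K,\R^{n\times n})$ is a \emph{multiplier} if $M\Lbar\subset\Lbar$. The set of multipliers is denoted by $\cM$.
\end{definition}

Clearly $\cM$ contains $I$ and $A$, and it is closed under real linear combinations, products, and uniform limits. For a symmetric matrix $H=U\diag(t_1,\dots,t_n)U^*$ with $U$ orthogonal, we write as usual $\phi(H)=U\diag(\phi(t_1),\dots,\phi(t_n))U^*$. The choice $\phi(t)=\max\{t,0\}$ gives the positive part $H_+$.

\begin{lemma}\label{lem:calc}
Let $H\in\cM$ be symmetric at every point of $K$, with all its eigenvalues in a compact interval $J$. Then $\phi(H)\in\cM$ for every continuous $\phi:J\to\R$.
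\end{lemma}

\begin{proof}
By the Weierstrass theorem, there are real polynomials $p_k$ converging to $\phi$ uniformly on $J$. Then $p_k(H)\in\cM$ and $\|p_k(H)-\phi(H)\|_\infty\le\max_J|p_k-\phi|\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ and $B$ be continuous, and let the eigenvalues of $A$ be finite-to-one. The ensemble \eqref{eq:sys} is uniformly ensemble controllable if and only if
\begin{enumerate}
  \item[\rm(a)] $A^*\Lbar\subset\Lbar$, and
  \item[\rm(b)] the subsystem \eqref{eq:sub} is controllable on $\R^{n\kappa(\eta)}$ for every $\eta\in\cK$.
\end{enumerate}
\end{theorem}

\begin{proof}
(Sufficiency): Fix $f\in C(K,\R^n)$ and $\epsilon>0$. For each $\eta\in\cK$, condition (b) and \eqref{eq:kalman} give $g_\eta\in\cL$ with $g_\eta=f$ on $\gamma^{-1}(\eta)$. Put
\[
  E_\eta=\{\beta\in K:\|f(\beta)-g_\eta(\beta)\|\ge\epsilon\},\qquad
  P_\eta=\bigl((A-\eta I)(A-\bar\eta I)\bigr)^n .
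\]
Then $P_\eta$ is a real polynomial in $A$. Since $A$ is real, $P_\eta$ is singular only on $\gamma^{-1}(\eta)$, so it is invertible throughout the compact set $E_\eta$. Choose $\delta_\eta>0$ with $P_\eta^*P_\eta\succeq\delta_\eta I$ on $E_\eta$, and define
\[
  W_\eta=(\delta_\eta I-P_\eta^*P_\eta)_+ .
\]
This function is positive semidefinite and vanishes on $E_\eta$. It belongs to $\cM$ by (a) and Lemma~\ref{lem:calc}.

Fix $\beta\in K$, and let $\eta$ run over the eigenvalues of $A(\beta)$. The kernels of the matrices $P_\eta(\beta)$ are the real generalized eigenspaces of $A(\beta)$, so they span $\R^n$. On the kernel of $P_\eta(\beta)$, the matrix $W_\eta(\beta)$ is multiplication by $\delta_\eta$. Hence the ranges of these positive semidefinite matrices span $\R^n$, and so their sum is positive definite. By continuity, the same finite sum is positive definite near $\beta$. Since $K$ is compact, there is therefore a finite set $F\subset\cK$ such that $S=\sum_{\eta\in F}W_\eta$ is positive definite on all of $K$.

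The eigenvalues of $S$ lie in a compact subinterval of $(0,\infty)$, so Lemma~\ref{lem:calc} gives
\[
  \Phi_\eta:=S^{-1/2}W_\eta S^{-1/2}\in\cM,\qquad
  \Phi_\eta\succeq0,\qquad
  \Phi_\eta=0\text{ on }E_\eta,\qquad
  \sum_{\eta\in F}\Phi_\eta=I .
\]
Thus $g=\sum_{\eta\in F}\Phi_\eta g_\eta$ lies in $\Lbar$. The norm of a positive semidefinite matrix is at most its trace, so at every point of $K$,
\[
  \|f-g\|=\Bigl\|\sum_{\eta\in F}\Phi_\eta(f-g_\eta)\Bigr\|
  \le\epsilon\sum_{\eta\in F}\|\Phi_\eta\|
  \le\epsilon\sum_{\eta\in F}\tr\Phi_\eta=n\epsilon .
\]
As $\epsilon$ is arbitrary, $f\in\Lbar$. Lemma~\ref{lem:dense} now gives UEC.

(Necessity): By Lemma~\ref{lem:dense}, $\Lbar=C(K,\R^n)$, so (a) holds. The map $\mathcal{V}_\eta$ is continuous, and it is onto by Lagrange interpolation. Hence $\mathcal{V}_\eta(\cL)$ is a dense subspace of $\R^{n\kappa(\eta)}$, and therefore all of it. By \eqref{eq:kalman}, (b) holds.
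\end{proof}

The main theorem of \cite{MCL} is a special case.

\begin{corollary}[{\cite[Theorem~3.8]{MCL}}]\label{cor:MCL}
Let
\[
  A=\diag\{\lambda_1,\dots,\lambda_r,G_1,\dots,G_l\},\qquad
  G_j=\begin{bmatrix}\alpha_j&-\omega_j\\ \omega_j&\alpha_j\end{bmatrix},
\]
where $\lambda_j,\alpha_j,\omega_j\in C(K,\R)$ and the eigenvalues $\lambda_j$ and $\alpha_j\pm i\omega_j$ are finite-to-one. Suppose that $A^*\cL\subset\cL$. Then \eqref{eq:sys} is uniformly ensemble controllable if and only if \eqref{eq:sub} is controllable for every $\eta\in\cK$.
\end{corollary}

\begin{proof}
Multiplication by $A^*$ is continuous, so $A^*\cL\subset\cL$ implies (a).
\end{proof}

The Kalman matrix of \eqref{eq:sub} is the ensemble controllability matrix $G(\eta)$ of \cite{MCL}. Condition (b) thus says that every $G(\eta)$ has full row rank.

\begin{remark}
Finiteness of $\gamma^{-1}(\eta)$ serves only to make (b) a rank condition. Without it, Theorem~\ref{thm:main} holds with (b) read as UEC of the subensemble indexed by the compact set $\gamma^{-1}(\eta)$. For sufficiency, Lemma~\ref{lem:dense} applied to that set gives $g_\eta\in\cL$ with $\|f-g_\eta\|<\epsilon$ on it, and the rest of the proof is unchanged. For necessity, extend the initial and target states from $\gamma^{-1}(\eta)$ to $K$ by the Tietze theorem.
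\end{remark}

We close the section with three examples, none of which is needed for the proof. The first gives classes of drifts for which (a) holds for every $B$.

\begin{example}\label{ex:normal}
If $A^*=A$ or $A^*=-A$, then (a) is immediate. More generally, suppose that every $A(\beta)$ is normal and that the compact set $\cK$ has empty interior and connected complement. Following \cite{HS,DS}, we can then use complex approximation. By Lavrentiev's theorem, a case of \cite[Theorem~20.5]{Rudin}, every continuous complex function on such a set is a uniform limit of polynomials. Take $p_k(z)\to\bar z$ uniformly on $\cK$. Since $\cK$ is invariant under conjugation, we may replace $p_k(z)$ by $\frac12\bigl(p_k(z)+\overline{p_k(\bar z)}\bigr)$, which has real coefficients. By normality,
\[
  \|p_k(A)-A^*\|_\infty=\max_{z\in\cK}|p_k(z)-\bar z|\to0 .
\]
Hence $A^*\in\cM$, which is (a). This covers Examples 3.9--3.11 of \cite{MCL}, where the drift is normal and $\cK$ lies on at most two lines through the origin.
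\end{example}

The second example cannot be reduced to Corollary~\ref{cor:MCL} by a continuous change of coordinates.

\begin{example}
Let $K=[0,1]$, $B=I_2$, and $c\in\R\setminus\{0\}$. Put $A(0)=0$ and, for $\beta>0$,
\[
  A(\beta)=\beta\bigl(I_2+v(\beta)v(\beta)^*\bigr),\qquad
  v(\beta)=\begin{bmatrix}\cos(c\log_2\beta)\\ \sin(c\log_2\beta)\end{bmatrix}.
\]
This drift is continuous and symmetric, so (a) holds. For $\beta>0$ its eigenvalues are $2\beta$ and $\beta$, with eigenlines $\R v(\beta)$ and $v(\beta)^\perp$. These lines have no limit as $\beta\to0$, so no continuous invertible matrix function diagonalizes $A$.

If $\eta=0$ or $1<\eta\le2$, then $\gamma^{-1}(\eta)$ is a single point and \eqref{eq:sub} is controllable because $B=I_2$. If $0<\eta\le1$, then $\gamma^{-1}(\eta)=\{\eta,\eta/2\}$. By the Hautus test \cite[Lemma~3.3.7]{Sontag}, a system is uncontrollable exactly when a left eigenvector of its drift annihilates its input matrix. Here this means that $A(\eta)$ and $A(\eta/2)$ share an eigenvector for their only common eigenvalue $\eta$. Equivalently, $v(\eta/2)$ is orthogonal to $v(\eta)$. The inner product of these two vectors is $\cos c$, so the ensemble is uniformly ensemble controllable if and only if $\cos c\ne0$.
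\end{example}

Finally, the familiar example of a Jordan block shows that (a) cannot be omitted from Theorem~\ref{thm:main}.

\begin{example}
Let $K=[0,1]$ and
\[
  A(\beta)=\begin{bmatrix}\beta&1\\0&\beta\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Each $\gamma^{-1}(\eta)$ is a single point and each pair $(A(\beta),B)$ is controllable, so (b) holds. However, $\cL$ consists of the functions with components $(p',p)$, where $p$ is a real polynomial. Every $f\in\Lbar$ therefore satisfies $f_2(1)-f_2(0)=\int_0^1f_1(\beta)\,\mathrm{d}\beta$, and UEC fails.
\end{example}

\section{Conclusion}

We have proved the criterion of Miao, Cheng, and Li from finite interpolation, the Weierstrass theorem on an interval, and a trace bound. The same proof shows that, for any continuous drift with finite-to-one eigenvalues, UEC is equivalent to their rank condition together with invariance of the closed reachable set under the transposed drift. The invariance is automatic for the drifts of Example~\ref{ex:normal}. In general it is an infinite-dimensional condition, for which we do not give a finite test.

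\appendix
\section{Proof of Lemma~\ref{lem:dense}}\label{app}

Fix $T>0$, and let $\mathcal{R}_T\subset C(K,\R^n)$ be the space of states reached from $0$ at time $T$ by piecewise constant controls. For $t\in[0,T]$, the control equal to the $j$th unit vector on $[T-t,T]$ and to zero elsewhere produces the state
\[
  h_j(t)=\int_0^te^{sA}b_j\,\mathrm{d}s=\sum_{k=0}^\infty\frac{t^{k+1}}{(k+1)!}A^kb_j .
\]
Up to values at finitely many times, these controls span all piecewise constant controls, so the $h_j(t)$ span $\mathcal{R}_T$. The series converges in $C(K,\R^n)$, and hence $\mathcal{R}_T\subset\Lbar$. Conversely, the derivatives of a smooth curve in a closed subspace lie in that subspace, so $A^kb_j=h_j^{(k+1)}(0)\in\overline{\mathcal{R}_T}$. Thus $\overline{\mathcal{R}_T}=\Lbar$ for every $T>0$.

If UEC holds, taking $X_0=0$ shows that every target lies in $\Lbar$. If $\Lbar=C(K,\R^n)$, then for every $X_0$ the set $e^{TA}X_0+\mathcal{R}_T$ of states reached at time $T$ is dense, so UEC holds. \qed

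\end{document}
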